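\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.3cm]{geometry}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\al}{\alpha}
\newcommand{\si}{\sigma}
\newcommand{\ka}{\kappa}
\newcommand{\eps}{\varepsilon}
\newcommand{\W}{\mathscr{W}}
\newcommand{\V}{\mathscr{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\Er}{E_0^{\mathtt{r},*}}
\newcommand{\Ea}{E_0^{\mathtt{a},*}}
\newcommand{\Esc}{E_{\mathrm{sc}}}
\newcommand{\nin}[1]{\|#1\|_{\mathrm{in}}}
\newcommand{\nout}[1]{\|#1\|_{\mathrm{out}}}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title[Smoothness of Sandwiched R\'enyi and Augustin Information]{Sharp Smoothness of Sandwiched R\'enyi and Augustin Information above Order One in Bounded Quantum Dimension}
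\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The sandwiched R\'enyi and Augustin information of order $\al>1$ determine strong converse exponents of classical-quantum channels. Cheng, Gao, and Hsieh proved continuity and concavity properties of the associated auxiliary functions. We ask how far this regularity can be improved for channels with a finite input alphabet whose output consists of a $d$-dimensional quantum system and a countable classical register.

Firstly, for fixed $d$ and a fixed alphabet, we bound the H\"older $C^\nu$ norms of both auxiliary functions, uniformly over channels, on compact sets of orders $\al>1$ and strictly positive priors. The bounds hold for all $\nu$ if $\al\le2$ or $d\le2$, and for all $\nu<2\al/(\al-2)$ otherwise. Secondly, we show that the exponent $2\al/(\al-2)$ cannot be increased. For the R\'enyi information, binary-input qutrit channels violate every bound with a larger exponent, both in the order and in the prior. A direct sum of such channels gives a single symmetric channel for which, at the uniform prior, the two auxiliary functions coincide and have exactly this critical exponent near every order $\al>2$. Its strong converse exponent has no third derivative on a dense subset of an interval of rates.
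\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Error exponent analysis describes how fast the error or success probability of a code decays with the blocklength. Since the work of Gallager \cite{Gal65} and Arimoto \cite{Ari73}, such exponents have been written as Legendre transforms of \emph{auxiliary functions}. For a classical-quantum channel $\W:x\mapsto W_x$ and rates above capacity, these functions come from the sandwiched R\'enyi divergence $D_\al^*$ \cite{MDS13,WWY14}. Given a prior $P$, the sandwiched R\'enyi and Augustin information are
\[
I_\al^{\mathtt{r},*}(P,\W):=\inf_\si D_\al^*(P\circ\W\|P\otimes\si),\qquad
I_\al^{\mathtt{a},*}(P,\W):=\inf_\si\sum_xP(x)D_\al^*(W_x\|\si),
\]
where $\si$ ranges over states and $P\circ\W=\bigoplus_xP(x)W_x$. With $\al=1/(1+s)$, the auxiliary functions are
\[
\Er(s,P):=sI_\al^{\mathtt{r},*}(P,\W),\qquad \Ea(s,P):=sI_\al^{\mathtt{a},*}(P,\W).
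\]
Mosonyi and Ogawa \cite{MO17} proved that, for finite-dimensional outputs, the optimal success probability at rate $R$ decays with exponent
\begin{equation}\label{eq:MO}
\Esc(R)=\sup_{-1<s<0}\Big\{\inf_P\Er(s,P)-sR\Big\}.
\end{equation}
The function $\Ea$ plays the same role for constant composition codes \cite{MO21}.

Refined asymptotic estimates depend on the regularity of auxiliary functions. For example, the moderate deviation arguments of \cite{AW14,CH18} rest on bounds for third derivatives of functions of this kind. For classical channels, Nakibo\u{g}lu \cite{Nak19} proved that the Augustin information is continuously differentiable in the order on arbitrary output spaces. Hayashi and Tomamichel \cite[Proposition~11]{HT16} proved continuous differentiability of the sandwiched R\'enyi information in finite dimensions. Cheng and Tomamichel \cite{CT26} recently used the resulting derivative formula to prove strong converses for general finite-dimensional quantum channels.

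Cheng, Gao, and Hsieh \cite{CGH22} studied regularity beyond finite dimensions. They proved equicontinuity in the prior when the R\'enyi capacity is finite. They also proved that $\Er$ is concave in $s\in(-1,0)$ in any dimension, and that $\Ea$ is concave there in finite dimensions. Their table of properties assumes second-order differentiability at $s=0$, and several of their open problems concern regularity in the order.

For one fixed finite-dimensional channel, $\Er$ is real analytic at $s\in(-1,0)$ and strictly positive $P$, by the implicit function theorem. The question is therefore how many derivatives are bounded \emph{independently of the channel}, and how many survive in infinite dimensions. To our knowledge, no finite obstruction was known for finite input alphabets.

Our main contribution is to find such an obstruction and to locate it exactly when the quantum part of the output has bounded dimension. Say that a channel has \emph{width at most $d$} if its outputs are simultaneously block diagonal, with at most countably many blocks, each of dimension at most $d$. Put
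\begin{equation}\label{eq:crit}
\nu_\al:=\begin{cases}\infty,&1<\al\le2,\\[2pt] \dfrac{2\al}{\al-2},&\al>2.\end{cases}
\end{equation}
First, for a fixed finite alphabet and a fixed width, both auxiliary functions obey channel-independent $C^\nu$ bounds for all $\nu<\nu_\al$, locally in $s\in(-1,0)$ and in strictly positive priors. For width at most two, all $\nu$ are allowed (Theorem~\ref{theo:upper}). Second, for $\nu>\nu_\al$ the bound on $\Er$ fails among binary-input qutrit channels, in the order and in the prior separately (Theorem~\ref{theo:lower}). Third, there is one binary-input symmetric channel of width three whose two auxiliary functions agree at the uniform prior and, for every $\nu>2$, are
\[
C^\nu\text{ on }\Big(-\frac12-\frac1\nu,\,0\Big),\qquad\text{but}\qquad C^\nu\text{ on no subinterval of }\Big(-1,\,-\frac12-\frac1\nu\Big)
\]
(Theorem~\ref{theo:single}). The loss of smoothness passes to the operational exponent $\Esc$ (Proposition~\ref{prop:sc}). Table~\ref{tab} gives a summary. We do not decide the borderline case $\nu=\nu_\al$, and our positive results cover neither $s=0$ nor unbounded width.

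\begin{table}[ht]
\centering
\begin{tabular}{cccc}
\toprule
Width&Order&Uniform $C^\nu$ bound holds&Uniform $C^\nu$ bound fails\\
\midrule
$d\le2$&$\al>1$&all $\nu$&never\\
$d\ge3$&$1<\al\le2$&all $\nu$&never\\
$d\ge3$&$\al>2$&$\nu<2\al/(\al-2)$&$\nu>2\al/(\al-2)$\\
\bottomrule
\end{tabular}
\medskip
\caption{Local smoothness of the sandwiched auxiliary functions at strictly positive priors. The failures occur already for binary inputs and the uniform prior.}\label{tab}
\end{table}

For the positive result we add $\delta\id$ to each output and continue the optimization problem to complex parameters. For $\al>2$, a pair of weighted matrix norms lets us do this in a ball of radius of order $\delta^{1/2-1/\al}$. Bernstein's classical method of analytic approximation then gives the H\"older bound. For the examples we couple a third level weakly to a nearly pure qubit state. This adds to $\exp(-\Er)$ a term of height $\ell^{\nu_\al}$ on a parameter scale $\ell$. Its profile grows faster than linearly and slower than quadratically, so no Taylor polynomial can follow it.

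The threshold has a counterpart in matrix analysis. Ando, Hiai, and Okubo \cite{AHO00} proved that $|\Tr[A^uB^vA^{1-u}B^{1-v}]|\le\Tr[AB]$ for positive matrices and $u,v\in[1/2,1]$, provided that $u+v\le3/2$ or the matrices are $2\times2$. Plevnik \cite{Ple16} showed that some restriction is needed, and Carlen and Lieb \cite{CL22} gave $3\times3$ counterexamples with widely separated eigenvalues. For $u=1-1/\al$ and $v=1-1/\nu$, the condition $u+v\le3/2$ reads $\nu\le\nu_\al$. Our example is similar in spirit, although our proofs do not use these results. The related question of differentiability of Schatten norms, where no state is optimized, is treated in \cite{PS14}.

Section~\ref{sec:prelim} fixes notation and recalls a variational formula. Section~\ref{sec:holo} constructs the holomorphic extension, and Section~\ref{sec:qutrit} analyzes the qutrit channels. The main theorems are proved in Section~\ref{sec:main} and applied to channel coding in Section~\ref{sec:app}. Section~\ref{sec:concl} lists open problems, and Appendix~\ref{sec:appendix} contains the weighted estimates.

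\section{Preliminaries and Notation}\label{sec:prelim}

The input alphabet $\X$ is finite, and Hilbert spaces are separable. Unless stated otherwise, $s\in(-1,0)$, $\al=1/(1+s)>1$, and $\al'=\al/(\al-1)$. We write $\vee$ and $\wedge$ for maximum and minimum.

For a compact convex set $K$, the norm $\|f\|_{C^\nu(K)}$ is the sum of the supremum norms of the derivatives of order at most $\lfloor\nu\rfloor$ and, if $\nu\notin\mathbb N$, the $(\nu-\lfloor\nu\rfloor)$-H\"older seminorms of the highest ones. It is infinite unless these derivatives exist and are continuous. On a segment, derivatives are taken along the segment. On open sets, $C^\nu$ is meant locally.

Let $Q_\al(W\|\si):=\Tr[(\si^{-1/(2\al')}W\si^{-1/(2\al')})^\al]$, with the usual convention that it may be $+\infty$. For a family $\W=(W_x)_{x\in\X}$ of positive trace-class operators and weights $w\in(0,\infty)^\X$, define
\[
F_\W(\al,w):=\inf_{\si\text{ state}}\Big(\sum_xw_xQ_\al(W_x\|\si)\Big)^{1/\al}.
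\]
If $\W$ is a channel, then $\Er(s,P)=-\log F_\W(\al,P)$. The following facts are standard. In particular, \eqref{eq:fixed} is the fixed-point equation of \cite[Lemma~5]{HT16}.

\begin{lemm}[Properties of $F$]\label{lemm:F}\leavevmode
\begin{enumerate}[(a)]
\item\label{F-a} $F_\W$ is monotone, positively homogeneous and subadditive in $\W$, and
\[
\max_xw_x^{1/\al}\Tr W_x\le F_\W(\al,w)\le\sum_xw_x^{1/\al}\Tr W_x.
\]
For a channel and a prior, $1\le F_\W(\al,P)\le|\X|$.
\item\label{F-b} If $W_x=\bigoplus_kW_x^{(k)}$ for all $x$, then $F_\W=\sum_kF_{\W^{(k)}}$.
\item\label{F-c} In finite dimensions, if $\sum_xW_x>0$, then $F_\W(\al,w)$ is the minimum over $T>0$ of
\[
\Phi_\W(T):=\frac1\al\sum_xw_x\Tr\big[(W_x^{1/2}TW_x^{1/2})^\al\big]+\frac1{\al'}\Tr T^{-\al'}.
\]
This function has a positive definite Hessian, and its minimizer is the unique solution of
\begin{equation}\label{eq:stat}
\sum_xw_xW_x^{1/2}(W_x^{1/2}TW_x^{1/2})^{\al-1}W_x^{1/2}=T^{-\al'-1}.
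\end{equation}
At the minimizer, $\si:=T^{-\al'}$ and $A_x:=T^{1/2}W_xT^{1/2}$ satisfy
\begin{equation}\label{eq:fixed}
\si=\sum_xw_xA_x^\al,\qquad\Tr\si=F_\W(\al,w),\qquad w_x^{1/\al}W_x\le\si.
\end{equation}
\end{enumerate}
\end{lemm}

\begin{proof}
(a) Monotonicity follows from the definition. Moreover, $F_\W(\al,w)$ is the norm of $(w_x^{1/\al}W_x)_x$ in Pisier's space $S_1(\ell_\al)$; see \cite{Pis98} and \cite[Sections~3 and~4.1]{CGH22}. The bounds follow because $Q_\al(W\|\si)\ge(\Tr W)^\al$, with equality at $\si=W/\Tr W$.

(b) Optimizing over the trace of $\si$ gives
\[
F_\W(\al,w)=\inf_{\si\ge0}\Big\{\frac1\al\sum_xw_xQ_\al(W_x\|\si)+\frac1{\al'}\Tr\si\Big\}.
\]
By data processing \cite{Bei13,BST18}, pinching $\si$ to the blocks does not increase the objective. For block diagonal $\si$, the objective is a sum over blocks.

(c) In the last formula it suffices to use invertible $\si$, and we substitute $T=\si^{-1/\al'}$. Every term of $\Phi_\W$ is convex, and the last has a positive definite Hessian. Also, $\Phi_\W(T)\to\infty$ if $\|T\|$ or $\|T^{-1}\|$ tends to infinity. Equation \eqref{eq:stat} says that the gradient vanishes. Multiplying it by $T^{1/2}$ on both sides gives the first identity in \eqref{eq:fixed}, and taking traces gives the second. Finally, $w_x^{1/\al}A_x\le\si^{1/\al}$ by operator monotonicity, which is the last claim.
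\end{proof}

Since $1\le F_\W\le|\X|$ and $s\mapsto\al$ is an analytic change of variable, local $C^\nu$ bounds on $\Er$ are equivalent to local $C^\nu$ bounds on $F_\W$.

\section{Holomorphic Extension and Weighted Norms}\label{sec:holo}

In this section we show that a lower bound on the eigenvalues of the outputs gives a lower bound on the radius of analyticity of $F_\W$. This will yield the positive result in Section~\ref{sec:main}.

\begin{prop}[Holomorphic Extension]\label{prop:holo}
Let $K\subset(1,\infty)\times(0,\infty)^\X$ be compact, $d\in\mathbb N$, and $2<\nu<\infty$. Assume that $d\le2$, or that $\nu\le\nu_\al$ throughout $K$. There are constants $c,C>0$, depending only on $K,d,\nu$, with the following property. If $0<\delta\le1$ and $\delta\id\le W_x\le2\cdot\id$ on $\mathbb C^d$ for all $x$, then $F_\W$ extends holomorphically to the complex ball of radius $c\delta^{1/\nu}$ around each point of $K$, and the extension is bounded by $C$.
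\end{prop}

In this section and in the appendix, $c$ and $C$ denote constants of this kind, which may change from line to line. Put
\[
\ka:=\frac12-\frac1\nu\in\Big(0,\frac12\Big),\qquad\rho:=\delta^{1/\nu}.
\]
The condition $\nu\le\nu_\al$ is equivalent to $\al\ka\le1$.

Fix $(\al,w)\in K$. Let $T_\star$ be the minimizer, and let $\si$ and $A_x$ be as in \eqref{eq:fixed}. Then $c\delta\id\le\si\le C\id$, and hence $c\delta\id\le A_x\le C\id$. We work in an eigenbasis $|1\rangle,\dots,|d\rangle$ of $\si$, with eigenvalues $\si_1\ge\dots\ge\si_d$. For complex matrices define
\[
\omega_{ij}:=(\si_i\vee\si_j)^{1/2}(\si_i\wedge\si_j)^\ka,\qquad
\nin X:=\max_{i,j}\frac{(\si_i\vee\si_j)|X_{ij}|}{\omega_{ij}},\qquad
\nout Y:=\max_{i,j}\frac{|Y_{ij}|}{\omega_{ij}}.
\]
Since $\rho\le C\si_i^{1/2-\ka}$ for every $i$, we have
\begin{equation}\label{eq:weights}
\si_i^{1/2}\si_j^\ka\le\omega_{ij},\qquad\rho(\si_i\si_j)^\ka\le C\omega_{ij},\qquad\|X\|\le C\nin X/\rho,
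\end{equation}
where $\|\cdot\|$ is the operator norm.

For $A>0$ and $\beta\in\mathbb C$, let
\[
R(A,\beta,X):=A^{1/2}\big(A^{1/2}(\id+X)A^{1/2}\big)^{\beta-1}A^{1/2}.
\]
By the Daleckii--Krein formula, its Taylor series at $X=0$ is $A^\beta+\sum_{n\ge1}R_n(A,\beta,X)$, where
\begin{equation}\label{eq:series}
R_n(A,\beta,X)=\sum_{e_0,\dots,e_n}a_0\cdots a_n\,f^{[n]}(a_0,\dots,a_n)\,|e_0\rangle\langle e_0|X|e_1\rangle\cdots\langle e_{n-1}|X|e_n\rangle\langle e_n|.
\end{equation}
Here each $e_l$ runs over an orthonormal eigenbasis of $A$, $a_l$ is its eigenvalue, and $f^{[n]}$ is the $n$th divided difference of $f(z)=z^{\beta-1}$. We write $\beta'=\beta/(\beta-1)$.

\begin{lemm}[Weighted Estimates]\label{lemm:terms}
Under the assumptions of Proposition~\ref{prop:holo}, let $|\beta-\al|\le c\rho$ and $\nin X=\eta\rho$. Then, for all $n\ge1$ and $x\in\X$,
\[
\nout{R_n(A_x,\beta,X)}+\nout{R_n(T_\star,-\beta',X)}\le\rho\,(C\eta)^n.
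\]
\end{lemm}

\noindent We defer the proof to Appendix~\ref{sec:appendix}.

At real parameters $(\beta,\tilde w)$, write $T=T_\star^{1/2}(\id+X)T_\star^{1/2}$ and multiply \eqref{eq:stat} by $T_\star^{1/2}$ on both sides. By polar decomposition of $T_\star^{1/2}W_x^{1/2}$, the equation becomes
\[
G(X,\beta,\tilde w):=\sum_x\tilde w_xR(A_x,\beta,X)-R(T_\star,-\beta',X)=0.
\]
Its linearization at $(0,\al,w)$ is $\mathcal LX:=\sum_xw_xR_1(A_x,\al,X)-R_1(T_\star,-\al',X)$.

\begin{lemm}[Inverse of the Linearization]\label{lemm:inverse}
For every matrix $X$, $\nin X\le C\nout{\mathcal LX}$.
\end{lemm}

\begin{proof}
Since $z^{\al-1}$ is increasing, \eqref{eq:series} gives $\Tr[Z^*R_1(A_x,\al,Z)]\ge0$ for every $Z$. With $b_i=\si_i^{1/\al'}$, the map $-R_1(T_\star,-\al',\cdot)$ multiplies the $(i,j)$ entry by the divided difference
\[
\frac{b_i^{\al'+1}-b_j^{\al'+1}}{b_i-b_j}\ge\si_i\vee\si_j.
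\]
Therefore $\Tr[Z^*\mathcal LZ]\ge\sum_{i,j}(\si_i\vee\si_j)|Z_{ij}|^2$.

Let $X^{(k)}$ keep the entries of $X$ with $i,j\le k$ and set the others to zero, so $X^{(0)}=0$. Put $Z=X-X^{(k-1)}$. On the support of $Z$ we have $\si_i\wedge\si_j\le\si_k$. Hence
\[
\sum_{i,j}(\si_i\vee\si_j)|Z_{ij}|^2\le\si_k^\ka\nout{\mathcal LZ}\sum_{i,j}(\si_i\vee\si_j)^{1/2}|Z_{ij}|,
\]
and the Cauchy--Schwarz inequality yields $(\si_i\vee\si_j)^{1/2}|Z_{ij}|\le d\,\si_k^\ka\nout{\mathcal LZ}$. If $i\vee j=k$, then $\si_i\wedge\si_j=\si_k$. Using Lemma~\ref{lemm:terms} with $n=1$, we obtain
\[
\nin{X^{(k)}-X^{(k-1)}}\le d\nout{\mathcal LZ}\le d\nout{\mathcal LX}+C\nin{X^{(k-1)}}.
\]
Induction over $k=1,\dots,d$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:holo}]
Let $e$ be a unit eigenvector of $A_x$ with eigenvalue $a$, and put $v=a^\al$. By \eqref{eq:fixed}, $w_xv|\langle i|e\rangle|^2\le\si_i$. Since also $|\langle i|e\rangle|\le1$,
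\begin{equation}\label{eq:overlap}
|\langle i|e\rangle|\le C(\si_i/v)^t,\qquad0\le t\le1/2.
\end{equation}
In particular, $\nout{|e\rangle\langle e|}\le Cv^{-1/2-\ka}$. As $1/2+\ka<1$, the function $G(0,\beta,\tilde w)=\sum_x\tilde w_xA_x^\beta-\si^{\beta'/\al'}$ is bounded by $C$ in this norm on a complex ball of radius $c$ around $(\al,w)$. It vanishes at the center, so its norm is at most $C|(\beta,\tilde w)-(\al,w)|$.

Use the series \eqref{eq:series} to define $G$ for complex $X$, and set
\[
g(\xi,y):=\rho^{-1}G\big(\rho\xi,(\al,w)+\rho y\big).
\]
By the previous paragraph and Lemma~\ref{lemm:terms}, $g$ is holomorphic for $\nin\xi,|y|<c$, and $\nout{g(\xi,y)}\le C(\nin\xi+|y|)$. Moreover, $\partial_\xi g(0,0)=\mathcal L$. On a smaller ball, Cauchy's estimates bound the norm of $\partial_\xi g(\xi,y)-\mathcal L$ by $C(\nin\xi+|y|)$.

By Lemma~\ref{lemm:inverse}, there are thus constants $c_1,c_2$ such that $\xi\mapsto\xi-\mathcal L^{-1}g(\xi,y)$ is a $\frac12$-contraction of $\{\nin\xi\le c_1\}$ into itself whenever $|y|<c_2$. By \eqref{eq:weights}, we may take $c_1$ so small that $\|\rho\xi\|\le1/2$ on this ball. The iterates starting at $0$ converge uniformly to a holomorphic solution $\xi(y)$ of $g=0$.

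For real $y$ the iterates are Hermitian. For Hermitian $X$ in the ball, the series agrees with the original definition of $R$ by real analyticity. Hence $X=\rho\xi(y)$ gives the minimizer at $(\beta,\tilde w)=(\al,w)+\rho y$, and \eqref{eq:fixed} shows that
\[
F_\W(\beta,\tilde w)=\sum_x\tilde w_x\Tr\big[(\id+X)R(A_x,\beta,X)\big].
\]
The right-hand side is holomorphic for $|y|<c_2$. It is bounded by $C$ because $\omega_{ij}\le C$.
\end{proof}

\section{R\'enyi Information of a Family of Qutrit Channels}\label{sec:qutrit}

We now construct the channels used in the lower bounds. Let $\X=\{0,1\}$ and $P=(1-p,p)$, and write $\theta=(\al,p)\in(1,\infty)\times(0,1)$. We start from the qubit channels $\V_a=(U,D_a)$, where
\[
U:=\frac14\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad D_a:=\begin{pmatrix}1-a&0\\0&a\end{pmatrix},\qquad0\le a<1.
\]
Let $T_a(\theta)$ be the minimizer of $\Phi_{\V_a}$. By uniqueness it is a real matrix. Put $\Gamma_a(\theta):=D_a^{1/2}T_a(\theta)D_a^{1/2}$, and let $\mu_+\ge\mu_-$ be its eigenvalues. For small $a>0$, the corresponding eigenvectors are proportional to
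\begin{equation}\label{eq:eigvec}
(1,\sqrt a\,h_a)\quad\text{and}\quad(-\sqrt a\,h_a,1),\qquad\text{where}\quad h_a(\theta):=\frac{\sqrt{1-a}\,(T_a)_{12}}{(1-a)(T_a)_{11}-\mu_-}.
\end{equation}
The next lemma shows that these eigenvectors rotate when either the order or the prior changes.

\begin{lemm}[Rotation of the Eigenvectors]\label{lemm:rotation}
As $a\downarrow0$, we have $T_a\to T_0$ and $h_a\to h_0=(T_0)_{12}/(T_0)_{11}$, locally in $C^1$. The function $h_0$ is real analytic, and it is nonconstant on every segment parallel to a coordinate axis.
\end{lemm}

\begin{proof}
The larger eigenvalue $\mu_+$ of $D_aT$ is simple and analytic in $(T,a)$ near $a=0$. Also,
\[
\Tr\big[(D_a^{1/2}TD_a^{1/2})^\al\big]=\mu_+^\al+b\,\big((1-a)\det T/\mu_+\big)^\al,\qquad b=a^\al.
\]
Treat $b$ as an independent variable. The objective is then analytic in $(T,\theta,a,b)$, with positive definite Hessian in $T$ at $a=b=0$. The implicit function theorem gives a critical point depending analytically on $(\theta,a,b)$. At $b=a^\al$ it equals $T_a(\theta)$, by convexity. Since $a^\al$ and $a^\al\log a$ tend to zero, the convergence and analyticity claims follow.

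Now let $a=0$ and $T=T_0(\theta)$. If $T_{12}=0$, then $\si$ and $A_1$ in \eqref{eq:fixed} are diagonal. So are $A_0$ and $U$, which is false. Thus $h_0$ never vanishes. By analyticity, it suffices to show that $h_0\to0$ as $\al\downarrow1$ with $p$ fixed, and as $p\uparrow1$ with $\al$ fixed.

In the first limit, \eqref{eq:fixed} gives $(1-p)U\le\si\le2\cdot\id$. Hence $T=\si^{-1/\al'}\to\id$ and $h_0\to0$.

In the second limit, rescale the weights to $(1,w)$ with $w\to\infty$. This multiplies $T$ by a scalar and leaves $h_0$ unchanged. By \eqref{eq:fixed}, $\si\ge U$ and $\|\si\|\ge w^{1/\al}$. So $T$ is bounded, while $S:=T^{-\al'-1}$ has norm tending to infinity. By \eqref{eq:stat}, $S$ is a bounded matrix plus a multiple of $D_0$. Thus $S_{11}\to\infty$, and $S_{12},S_{22}$ stay bounded. Since $S$ and $T$ commute,
\[
T_{12}(S_{11}-S_{22})=S_{12}(T_{11}-T_{22}),
\]
so $T_{12}=O(1/S_{11})$. Jensen's inequality gives $T_{11}\ge S_{11}^{-1/(\al'+1)}$. Therefore $h_0\to0$.
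\end{proof}

Fix a coordinate direction $\mathbf e$ and a point $\theta_0=(\al_0,p_0)$ with $\al_0>2$ and $\partial_{\mathbf e}h_0(\theta_0)\ne0$. For small $a>0$, put
\[
\eps:=a^{\al_0},\qquad\ell:=a^{\al_0/2-1},\qquad\text{so that}\qquad\eps=\ell^{\,\nu_{\al_0}}.
\]
Let $\phi$ be a unit eigenvector of $\Gamma_a(\theta_0)$ for the smaller eigenvalue. Define a $3\times2$ matrix and a qutrit channel by
\[
B:=\begin{pmatrix}D_a^{1/2}\\ \sqrt\eps\,\langle\phi|\end{pmatrix},\qquad\W_a:=\Big(U\oplus0,\ \frac{BB^*}{1+\eps}\Big).
\]

\begin{prop}[Contribution of the Third Level]\label{prop:profile}
Let $q_0:=\al_0/(2\al_0-1)$. There are $c,C>0$ such that, for each $u\in\mathbb R$ and all sufficiently small $a$ (depending on $u$),
\begin{equation}\label{eq:profile}
c(1+u^2)^{q_0}-1\le\frac{(F_{\W_a}-F_{\V_a})(\theta_0+\ell u\mathbf e)}{\eps}\le C(1+u^2)^{q_0}.
\end{equation}
\end{prop}

The upper estimate comes from a trial matrix in Lemma~\ref{lemm:F}\ref{F-c}. The lower one comes from a trial point in the dual problem, which also underlies the duality of sandwiched conditional entropies \cite{MDS13,Bei13}.

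\begin{proof}
Fix $u$, and evaluate everything at $\theta=(\al,p)=\theta_0+\ell u\mathbf e$. Write $T=T_a(\theta)$ and $\Gamma=\Gamma_a(\theta)$. All estimates below hold for small $a$, with constants independent of $a$ and $u$. Since $\ell\log a\to0$, replacing $\al$ by $\al_0$ in an exponent of $a$ costs only a factor $1+o(1)$.

Let $\widetilde\W=(U\oplus0,BB^*)$ and $\Delta=F_{\widetilde\W}-F_{\V_a}$. By Lemma~\ref{lemm:F}\ref{F-a}, $0\le F_{\widetilde\W}-F_{\W_a}\le\eps$. It therefore suffices to prove $\Delta\asymp\eps(1+u^2)^{q_0}$.

Let $\chi$ be the squared overlap of $\phi$ with the top unit eigenvector of $\Gamma$. By \eqref{eq:eigvec} and Lemma~\ref{lemm:rotation},
\[
\chi=(1+O(a))\,a\,\big(h_a(\theta)-h_a(\theta_0)\big)^2=a^{\al_0-1}\big(u^2\,\partial_{\mathbf e}h_0(\theta_0)^2+o(1)\big).
\]
Also $\mu_+\asymp1$ and $\mu_-\asymp a$. Consequently,
\begin{equation}\label{eq:gamma}
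\gamma:=\langle\phi|\Gamma^{\al-1}|\phi\rangle\asymp\chi+a^{\al-1}\asymp a^{\al_0-1}(1+u^2).
\end{equation}

\emph{Upper estimate.} For $0<y\le1$, use the trial matrix $T\oplus(ay/\eps)$. Since
\[
B^*\big(T\oplus(ay/\eps)\big)B=\Gamma+ay|\phi\rangle\langle\phi|=:\Gamma',
\]
we get
\[
\Delta\le\frac p\al\big(\Tr(\Gamma')^\al-\Tr\Gamma^\al\big)+\frac1{\al'}(ay/\eps)^{-\al'}.
\]
From $\Gamma$ to $\Gamma'$, the smaller eigenvalue increases by at most $ay$. If the larger one increases to $\mu'>\mu_+$, then
\[
1=ay\Big(\frac\chi{\mu'-\mu_+}+\frac{1-\chi}{\mu'-\mu_-}\Big).
\]
The second term on the right is $O(a)$, so $\mu'-\mu_+\le2ay\chi$. Hence $\Tr(\Gamma')^\al-\Tr\Gamma^\al\le Cay(\chi+a^{\al-1})$. Choose $y=(1+u^2)^{-1/(\al_0'+1)}$. By \eqref{eq:gamma} and $q_0=\al_0'/(\al_0'+1)$,
\[
\Delta\le C\eps\big(y(1+u^2)+y^{-\al_0'}\big)=2C\eps(1+u^2)^{q_0}.
\]

\emph{Lower estimate.} Set $S_0=(U^{1/2}TU^{1/2})^{\al-1}$, $S_1=\Gamma^{\al-1}$, $q=\al/(2\al-1)$, and
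\[
M:=(1-p)\big(U^{1/2}S_0U^{1/2}\oplus0\big)+pBS_1B^*,\qquad
m:=\frac{(1-p)\Tr S_0^{\al'}+p\Tr S_1^{\al'}}{\al'}.
\]
For $z=(\xi,\zeta)\in\mathbb C^2\oplus\mathbb C$,
\[
\langle z|M|z\rangle\ge c|\xi|^2+p\,\big|S_1^{1/2}(D_a^{1/2}\xi+\sqrt\eps\,\zeta\phi)\big|^2.
\]
As $S_1$ is bounded, the triangle inequality gives $|\xi|^2+\eps\gamma|\zeta|^2\le C\langle z|M|z\rangle$. So the least eigenvalue of $M$ is at least $c\eps\gamma$.

Young's inequality for positive matrices states that $\frac1\al\Tr A^\al\ge\Tr[AS]-\frac1{\al'}\Tr S^{\al'}$, with equality at $S=A^{\al-1}$. Applying it with $S_0$ and $S_1$ yields
\[
F_{\widetilde\W}\ge\min_{T'>0}\Big\{\Tr[T'M]+\frac1{\al'}\Tr(T')^{-\al'}\Big\}-m=\frac1q\Tr M^q-m.
\]
By \eqref{eq:stat}, the upper left $2\times2$ block of $M$ is $M_\circ=T^{-\al'-1}$. The same computation for the qubit channel is therefore an equality: $F_{\V_a}=\frac1q\Tr M_\circ^q-m$. By Cauchy interlacing, the two largest eigenvalues of $M$ dominate those of $M_\circ$. With \eqref{eq:gamma}, we conclude that
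\[
\Delta\ge(c\eps\gamma)^q\ge c\,\big(a^{2\al_0-1}(1+u^2)\big)^{q_0}=c\,\eps(1+u^2)^{q_0}.\qedhere
\]
\end{proof}

\section{Smoothness of Auxiliary Functions}\label{sec:main}

This section contains the main results. We first prove the uniform bounds below the critical exponent \eqref{eq:crit}. We then show that they fail above it. Lastly, we realize the threshold at all orders with one channel.

\begin{theo}[Smoothness below the Critical Exponent]\label{theo:upper}
Fix a finite alphabet $\X$, a width $d$, and $0<\nu<\infty$. Let $K$ be a compact convex set of pairs $(s,P)$ with $s\in(-1,0)$ and $P$ strictly positive. Assume that $d\le2$, or that $\nu<\nu_\al$ throughout $K$. Then
\[
\sup_\W\big(\|\Er\|_{C^\nu(K)}+\|\Ea\|_{C^\nu(K)}\big)<\infty,
\]
where the supremum is over all channels on $\X$ of width at most $d$.
\end{theo}

\begin{proof}
Since $\nu_\al>2$, we may assume that $\nu>2$ is not an integer. Choose $\mu>\nu$ and a compact interval $I\subset(1,\infty)$ containing the orders of $K$ in its interior. If $d\ge3$, choose them so that $\mu\le\nu_\al$ on $I$. Let $K'$ be the product of $I$ with any compact box of positive weights. We first bound $\|F_\W\|_{C^\nu(K')}$.

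Consider a single block, with $0\le W_x\le\id$ in dimension at most $d$. Let $F_n$ belong to the family $(W_x+2^{-\mu n}\id)_x$. Lemma~\ref{lemm:F}\ref{F-a}, Proposition~\ref{prop:holo} with exponent $\mu$, and Cauchy's estimates give
\[
\|F_n-F_\W\|_{C^0(K')}\le C2^{-\mu n},\qquad\|F_n\|_{C^N(K')}\le C_N2^{nN}\quad(N\in\mathbb N).
\]
The interpolation inequality $\|f\|_{C^\nu}\le C\|f\|_{C^0}^{1-\nu/N}\|f\|_{C^N}^{\nu/N}$, for $N>\nu$, then yields
\[
\|F_{n+1}-F_n\|_{C^\nu(K')}\le C_N2^{-n(\mu-\nu-\mu\nu/N)}.
\]
For large $N$ this is summable in $n$, so $\|F_\W\|_{C^\nu(K')}\le C$.

For a general channel of width at most $d$, divide the $k$th nonzero block by $\sum_x\Tr W_x^{(k)}$. These numbers sum to $|\X|$. Homogeneity and Lemma~\ref{lemm:F}\ref{F-b} give $\|F_\W\|_{C^\nu(K')}\le C|\X|$, which proves the claim for $\Er$.

We turn to $\Ea$. Put $\Psi(\al,\lambda):=F_\W(\al,(\mathrm e^{\al\lambda_x})_x)$ for $\lambda\in\mathbb R^\X$. The minimum of $\|z\|_\al-\sum_xP(x)\log z_x$ over positive vectors $z$ is $1+H(P)/\al$, where $H$ is the Shannon entropy. Substituting $z_x=\mathrm e^{\lambda_x}Q_\al(W_x\|\si)^{1/\al}$ and minimizing over $\si$ gives
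\begin{equation}\label{eq:Aug}
-\Ea(s,P)=\inf_\lambda\Big\{\Psi(\al,\lambda)-\sum_xP(x)\lambda_x\Big\}-1-\frac{H(P)}\al.
\end{equation}
Write $y_x=\mathrm e^{\lambda_x}$. By Lemma~\ref{lemm:F}\ref{F-a}, $\Psi=\mathcal N(y)$ for a convex homogeneous function $\mathcal N$ with $0\le\partial_x\mathcal N\le1$ and $\mathcal N(y)\ge\max_xy_x$. So the objective in \eqref{eq:Aug} is convex and coercive.

At a minimizer, $y_x\partial_x\mathcal N=P(x)$. Euler's identity gives $\mathcal N(y)=1$, and hence $P(x)\le y_x\le1$. Furthermore,
\[
\nabla_\lambda^2\Psi=\diag(y)\,\nabla^2\mathcal N\,\diag(y)+\diag(P)\ge\diag(P).
\]
Thus the minimizer is unique, lies in a fixed compact set on which $\Psi$ is bounded in $C^\nu$, and has a uniformly invertible Hessian. The implicit function theorem bounds the minimizer $\lambda(\al,P)$ in $C^{\nu-1}$, independently of $\W$. The gradient of the minimum with respect to $(\al,P)$ is $(\partial_\al\Psi,-\lambda)$, evaluated at the minimizer. It is bounded in $C^{\nu-1}$ as well, which completes the proof.
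\end{proof}

\begin{theo}[Failure above the Critical Exponent]\label{theo:lower}
Let $P=(1-p,p)$. Let $J$ be a nondegenerate compact segment of pairs $(s,p)\in(-1,0)\times(0,1)$ on which either $s$ or $p$ is constant. If $\nu>\nu_\al$ at some point of $J$, then
\[
\sup_\W\|\Er\|_{C^\nu(J)}=\infty,
\]
where the supremum is over binary-input channels with output space $\mathbb C^3$.
\end{theo}

\begin{proof}
Pass to the coordinates $\theta=(\al,p)$, and let $\mathbf e$ be the direction of $J$. By Lemma~\ref{lemm:rotation}, the zeros of $\partial_{\mathbf e}h_0$ on $J$ are isolated. So there is an interior point $\theta_0$ of $J$ with $\nu>\nu_{\al_0}$ and $\partial_{\mathbf e}h_0(\theta_0)\ne0$. Decreasing $\nu$ slightly, we may assume that it is not an integer.

Suppose the supremum is finite. We may regard $\V_a$ as a qutrit channel, so $F_{\W_a}-F_{\V_a}$ is bounded in $C^\nu(J)$, uniformly in $a$. Taylor's theorem gives polynomials $\pi_a$ of degree at most $\lfloor\nu\rfloor$ such that, for each fixed $u$,
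\[
\eps^{-1}(F_{\W_a}-F_{\V_a})(\theta_0+\ell u\mathbf e)=\pi_a(u)+O\big(\ell^{\,\nu-\nu_{\al_0}}\big)=\pi_a(u)+o(1).
\]
By \eqref{eq:profile}, the values of $\pi_a$ at $u=0,1,\dots,\lfloor\nu\rfloor$ stay bounded as $a\to0$. Hence a subsequence converges to a polynomial $\pi$, and
\[
c(1+u^2)^{q_0}-1\le\pi(u)\le C(1+u^2)^{q_0}\qquad\text{for all }u\in\mathbb R.
\]
Since $1<2q_0<2$, the upper bound forces $\deg\pi\le1$ and the lower bound forces $\deg\pi\ge2$. This is a contradiction.
\end{proof}

\begin{remark}
At the uniform prior, the obstruction in the order also appears below order one. Renes \cite[Theorem~2]{Ren18} associates with a binary-input channel $\W$ a dual channel $\W^\perp$ such that $I_\al^{\mathtt{r},*}(P,\W)+I_{\al/(2\al-1)}^{\mathtt{r},*}(P,\W^\perp)=\log2$. Thus the auxiliary function of $\W^\perp$ at $-s$ equals that of $\W$ at $s$, minus $s\log2$. The dual of a qutrit channel has output dimension at most six. For such channels and $\nu>2$, there is consequently no uniform $C^\nu$ bound on $\Er$ on any subinterval of $(\frac12+\frac1\nu,1)$.
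\end{remark}

Call a binary-input channel \emph{symmetric} if conjugation by some unitary exchanges its two outputs. Let $\bar P=(\frac12,\frac12)$. For a symmetric channel and the prior $\bar P$, the convex objective in \eqref{eq:Aug} is symmetric, so we may take $\lambda_0=\lambda_1$. This gives $\Ea(s,\bar P)=\Er(s,\bar P)$. Also, $F_\W(\al,P)^\al$ is an infimum of linear functions of $P$ and is symmetric, so $\bar P$ maximizes it. We may therefore write
\begin{equation}\label{eq:E0}
E_0(s):=\Er(s,\bar P)=\Ea(s,\bar P)=\inf_P\Er(s,P).
\end{equation}

\begin{theo}[A Channel Attaining the Threshold at All Orders]\label{theo:single}
There is a binary-input symmetric channel of width at most three, on an infinite-dimensional space, such that the following hold for every finite $\nu>2$.
\begin{enumerate}[(a)]
\item $E_0$ is $C^\nu$ on $(-\frac12-\frac1\nu,0)$.
\item $E_0$ is not $C^\nu$ on any open subinterval of $(-1,-\frac12-\frac1\nu)$.
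\end{enumerate}
In particular, $E_0$ is $C^2$ on $(-1,0)$ and $C^\infty$ on $(-\frac12,0)$, but it is $C^3$ on no open subinterval of $(-1,-\frac56)$.
\end{theo}

\begin{proof}
The inequality $\nu<\nu_\al$ is equivalent to $s>-\frac12-\frac1\nu$. So (a) holds for every such channel, by Theorem~\ref{theo:upper}.

For (b), consider the pairs $(J,\nu)$ in which $\nu>2$ is rational but not an integer, and $J\subset(-1,-\frac12-\frac1\nu)$ is a nondegenerate compact interval with rational endpoints. List them as $(J_k,\nu_k)_{k\ge1}$, with each pair appearing infinitely often. By Theorem~\ref{theo:lower}, there are qutrit channels $\W^{(k)}$ for which $f_k(s):=F_{\W^{(k)}}(\al,\bar P)$ satisfies
\[
\|f_k-1\|_{C^{\nu_k}(J_k)}\ge4^k.
\]
For $t\in[0,1]^{\mathbb N}$, define the symmetric channel
\begin{equation}\label{eq:channel}
W_x^t:=\Big(1-\sum_k2^{-k}t_k\Big)\oplus\bigoplus_k2^{-k-1}t_k\big(W_x^{(k)}\oplus W_{1-x}^{(k)}\big),
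\end{equation}
whose first block is one-dimensional. By Lemma~\ref{lemm:F}\ref{F-b}, its function $\exp(-E_0)$ is
\[
f^t=1+\sum_k2^{-k}t_k(f_k-1).
\]

Give $[0,1]^{\mathbb N}$ the supremum metric, which is complete. For a listed pair $(J,\nu)$ and $m\in\mathbb N$, consider the set of $t$ with $\|f^t\|_{C^\nu(J)}\le m$. Since $1\le f_k\le2$, the map $t\mapsto f^t$ is continuous in the uniform norm, so this set is closed by the Arzel\`a--Ascoli theorem.

Suppose that the set had an interior point. Then, for some $\eta>0$ and every $k$, it would contain two points that differ only in coordinate $k$, by $\eta$. This gives $\eta2^{-k}\|f_k-1\|_{C^\nu(J)}\le2m$, which is false for large $k$ with $(J_k,\nu_k)=(J,\nu)$.

By Baire's theorem, some $t$ lies outside all of these countably many sets. Then $\|f^t\|_{C^\nu(J)}=\infty$ for every listed pair. Given any $\nu>2$ and any interval as in (b), some listed pair has a smaller exponent and a smaller interval. This proves (b).
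\end{proof}

\section{Applications in Error Exponent Analysis}\label{sec:app}

An $(n,R)$-code assigns codewords in $\X^n$ to at least $\mathrm e^{nR}$ messages, and decodes by a measurement on the $n$ channel outputs. Let $\eps^\star(n,R)$ be the infimum of the average error probabilities of such codes. The strong converse exponent is
\[
\Esc(R):=\lim_{n\to\infty}-\frac1n\log\big(1-\eps^\star(n,R)\big).
\]
We show that this operational quantity inherits the loss of smoothness.

\begin{prop}[A Strong Converse Exponent of Finite Smoothness]\label{prop:sc}
For the channel constructed in Theorem~\ref{theo:single}, $R(s):=E_0'(s)$ is continuous and strictly decreasing on $(-1,-\frac12)$. For every finite $\nu>2$, the function $\Esc$ is $C^\nu$ on no open subinterval of $\{R(s):-1<s<-\frac12-\frac1\nu\}$. Moreover, the rates at which $\Esc$ has no third derivative are dense in $\{R(s):-1<s<-\frac56\}$.
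\end{prop}

\begin{proof}
We first extend \eqref{eq:MO} to the channel \eqref{eq:channel}. Replace all blocks with $k>N$ by a single block of the same total weight. In one version this block is an erasure symbol, and in the other it is a noiseless copy of $x$. Both new channels are symmetric and finite-dimensional. The first is obtained by processing the output of our channel, and our channel is obtained by processing the output of the second. Hence their optimal success probabilities enclose ours.

By Lemma~\ref{lemm:F}, their functions $\exp(-E_0)$ differ from ours by at most $2^{-N}$, uniformly in $s$. Applying \eqref{eq:MO} and \eqref{eq:E0} to them and letting $N\to\infty$ gives
\[
\Esc(R)=\sup_{-1<s<0}\{E_0(s)-sR\}.
\]

The function $E_0$ is concave by \cite{CGH22}, and it is $C^2$ by Theorem~\ref{theo:single}(a). By Theorem~\ref{theo:single}(b), it is affine on no subinterval of $(-1,-\frac12)$. So $R(s)$ is continuous and strictly decreasing there, and every subinterval contains a smaller one on which $E_0''<0$. On such an interval, Legendre duality gives
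\[
\Esc'(R(s))=-s,\qquad\Esc''(R(s))=-1/E_0''(s)>0.
\]
If $\Esc$ were $C^\nu$ on its image, the inverse function theorem would make $R(s)$ of class $C^{\nu-1}$, and hence $E_0$ of class $C^\nu$. For $s<-\frac12-\frac1\nu$, this contradicts Theorem~\ref{theo:single}(b).

Finally, suppose that $\Esc$ is three times differentiable on a nondegenerate compact interval $I$ inside the last set in the statement. The closed sets
\[
\big\{R\in I:\ |\Esc''(\tilde R)-\Esc''(R)|\le m|\tilde R-R|\ \text{ for all }\tilde R\in I\big\},\qquad m\in\mathbb N,
\]
cover $I$. By Baire's theorem, $\Esc''$ is Lipschitz on a subinterval. There $\Esc$ is $C^\nu$ for all $\nu<3$. For $\nu$ close to $3$, this contradicts what we have just proved.
\end{proof}

\section{Conclusions and Open Problems}\label{sec:concl}

For finite input alphabets, strictly positive priors and bounded width, we have found the critical exponent of channel-independent smoothness of the sandwiched auxiliary functions at orders above one. It is finite exactly when the order exceeds two and the width is at least three, and it then equals $2\al/(\al-2)$. Since this number tends to $2$ as $\al\to\infty$, the continuity and concavity results of \cite{CGH22} cannot be strengthened to $C^{2+\eps}$ regularity on $(-1,0)$ for any $\eps>0$, even for binary inputs. The following questions remain.

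\begin{itemize}
\item Does a uniform bound hold at $\nu=\nu_\al$?
\item The constant in Lemma~\ref{lemm:inverse} grows rapidly with $d$. Is $\nu_\al$ still the critical exponent for channels of unbounded width? Our examples show that it cannot be larger.
\item For $\frac12<s<1$, is the exponent $1/(s-\frac12)$ obtained from channel duality also sharp in bounded width?
\end{itemize}

\appendix
\section{Proof of the Weighted Estimates}\label{sec:appendix}

\begin{proof}[Proof of Lemma~\ref{lemm:terms}]
The sum \eqref{eq:series} has $d^{n+1}$ terms. It suffices to bound the $(i,j)$ entry of each term by $\rho(C\eta)^n\omega_{ij}$. By \eqref{eq:weights}, it is enough to obtain $(C\eta)^n$ times one of
\begin{equation}\label{eq:targets}
\rho\,\si_i^{1/2}\si_j^\ka,\qquad\rho\,\si_i^\ka\si_j^{1/2},\qquad\rho^2(\si_i\si_j)^\ka.
\end{equation}
The definition of the norm gives, for all $k,l$,
\begin{equation}\label{eq:entries}
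|X_{kl}|\vee|X_{lk}|\le\eta\rho\,\si_k^{-1/2}\si_l^\ka\le C\eta(\si_l/\si_k)^\ka,\qquad
|X_{kl}|\vee|X_{lk}|\le\eta\rho\,\si_k^{\ka-1/2}.
\end{equation}
Since $\rho\log(1/\delta)\le\nu$, changing the exponent of a number in $[c\delta,C]$ by $O(\rho)$ costs only a constant factor. We write $\Lambda=a_0\cdots a_nf^{[n]}(a_0,\dots,a_n)$ for the coefficient in \eqref{eq:series}, so that
\begin{equation}\label{eq:contour}
\Lambda=\frac1{2\pi\mathrm i}\oint f(z)\prod_{l=0}^n\frac{a_l}{z-a_l}\,\mathrm dz.
\end{equation}

\emph{The terms of $R_n(A_x,\beta,X)$ when $\al\ka\le1$.} Let $a_*=\max_la_l$, $v_l=a_l^\al$, and $v_*=a_*^\al$. Integrate over the boundary of the half-disc $\{\re z>0,\ |z|<2a_*\}$. This is allowed because $f(z)=z^{\beta-1}$ is continuous at $0$. On this contour,
\[
\Big|\frac{a_l}{z-a_l}\Big|\le2\Big(1\wedge\frac{a_l}{|z|}\Big).
\]
Let $t\in\{0,\ka\}$ satisfy $\al t\le1$. Bound the factors with $l=0$ and $l=n$ by $2(a_l/|z|)^{\al t}$, and the others by $2$. Since $\re\beta-2\al t\ge\al/\nu$ for small $c$, we get
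\begin{equation}\label{eq:kernel}
|\Lambda|\le C2^n(v_0v_n)^tv_*^{1-2t}.
\end{equation}
We use this with $t=\ka$. Next, \eqref{eq:entries} and \eqref{eq:overlap} with exponent $\frac12-\ka$ give
\begin{equation}\label{eq:Xe}
|Xe_l|\vee|X^*e_l|\le C\eta\rho\,v_l^{\ka-1/2}.
\end{equation}
Choose $l$ with $v_l=v_*$. Apply \eqref{eq:Xe} to the factors of $X$ adjacent to $e_l$, and bound all other factors of $X$ by $\|X\|\le C\eta$.

If $l=0$, apply \eqref{eq:overlap} with exponent $\frac12$ to $\langle i|e_0\rangle$ and with exponent $\ka$ to $\langle e_n|j\rangle$. The entry is at most $(C\eta)^n$ times
\[
v_*^{1-\ka}v_n^\ka\cdot(\si_i/v_*)^{1/2}\cdot\rho\,v_*^{\ka-1/2}\cdot(\si_j/v_n)^\ka=\rho\,\si_i^{1/2}\si_j^\ka.
\]
The case $l=n$ is symmetric. If $0<l<n$, there are two adjacent factors, and we use \eqref{eq:overlap} with exponent $\ka$ at both ends. The entry is at most $(C\eta)^n$ times
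\[
(v_0v_n)^\ka v_*^{1-2\ka}\cdot(\si_i/v_0)^\ka\cdot\rho^2v_*^{2\ka-1}\cdot(\si_j/v_n)^\ka=\rho^2(\si_i\si_j)^\ka.
\]

\emph{The terms of $R_n(A_x,\beta,X)$ when $d\le2$.} Here we use \eqref{eq:kernel} only with $t=0$, that is, $|\Lambda|\le C2^nv_*$. If all the $e_l$ coincide, this is the same bound as for $t=\ka$, and the computation for $l=0$ applies.

Otherwise $d=2$, and the sequence $e_0,\dots,e_n$ contains both basis vectors. Call them $e$ and $e^\perp$, where $e$ belongs to $v_*$. We claim that
\begin{equation}\label{eq:qubit}
|\langle e|X|e^\perp\rangle|\vee|\langle e^\perp|X|e\rangle|\le C\eta\rho\,\si_2^\ka v_*^{-1/2}.
\end{equation}
For the contribution of $X_{11}$, use
\[
|\langle1|e\rangle|\le C(\si_1/v_*)^{1/2-\ka},\qquad|\langle1|e^\perp\rangle|=|\langle2|e\rangle|\le C(\si_2/v_*)^\ka.
\]
For $X_{22}$, use $|\langle2|e\rangle|\le C(\si_2/v_*)^{1/2}$. For the off-diagonal entries, use $v_*\le C\si_1$. In each case \eqref{eq:entries} gives the claim.

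Now take a maximal run of consecutive copies of $e$ in the sequence. Each end of this run either meets $e^\perp$ or is an end of the whole sequence. In the first case we apply \eqref{eq:qubit}, and in the second we apply \eqref{eq:overlap} with exponent $\frac12$. The first case occurs at least once. The two factors $v_*^{-1/2}$ cancel the factor $v_*$ in the bound on $\Lambda$. Bounding the other factors of $X$ by $C\eta$, we obtain $(C\eta)^n$ times $\rho\,\si_i^{1/2}\si_2^\ka$, $\rho\,\si_2^\ka\si_j^{1/2}$, or $\rho^2\si_2^{2\ka}$. Each is dominated by a quantity in \eqref{eq:targets}.

\emph{The terms of $R_n(T_\star,-\beta',X)$.} Now $f(z)=z^{-\beta'-1}$, and the eigenvectors are the basis vectors $|k\rangle$. A term of the $(i,j)$ entry corresponds to a path $i=k_0,k_1,\dots,k_n=j$, with $a_l=\si_{k_l}^{-1/\al'}$. Let $\si_*=\max_l\si_{k_l}$. In \eqref{eq:contour}, use the boundary of $\{\re z>0,\ |z|>\frac12\min_la_l\}$; the arc at infinity contributes nothing. Every factor $a_l/(z-a_l)$ has modulus at most $2$ there. Hence $|\Lambda|\le C2^n\si_*$.

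Split the path at a vertex where $\si_*$ is attained. Consider a piece with $m\ge1$ steps from this vertex to an end $k\in\{i,j\}$. By \eqref{eq:entries} and telescoping, the product of the entries of $X$ along it is at most $\rho(C\eta)^m\si_*^{-1/2}\si_k^\ka$. If there is one piece, then $\si_*$ is attained at the other end, and we obtain one of the first two quantities in \eqref{eq:targets}. If there are two pieces, we obtain the third.
\end{proof}

\end{document}
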